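\documentclass[11pt,reqno]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fr}{\mathcal{F}_{\rm reg}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
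\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}

\title{Multivariate Signed-Ranks: Minimax Distribution-Free Inference via Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the theorem of Chernoff and Savage (1958), the normal scores test is minimax over error distributions with bounded variance. Huber (1964) proved a general minimax theorem for M-estimators, over classes of distributions that are closed under mixing, but its analogue for rank procedures is false. We prove a general minimax theorem for rank procedures, in every dimension, in which mixing of distributions is replaced by averaging of random vectors. The procedures are those built from the optimal transport signed-ranks of Huang and Sen. Every closed and bounded class of errors that is stable under averaging has a unique least informative member, and this member is log-concave. If the law of its score is used as the reference distribution, the resulting exactly distribution-free confidence set has the smallest worst-case asymptotic volume among all confidence sets. For irreducible symmetry groups, the corresponding test also has the largest worst-case local power among all tests. Consequently, each convex measure of scale has its own sharp Chernoff--Savage inequality. For example, Student $t_3$ scores are minimax for errors confined to a cube, and a compactly supported reference distribution is never minimax.
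\end{abstract}

\section{Introduction}\label{sec:intro}

Rank tests began as quick substitutes for the $t$-test, and they were expected to pay for their simplicity with a loss of power. Hodges and Lehmann \cite{HL56} showed that the loss is small, and Chernoff and Savage \cite{CS58} showed that with normal scores there is none. The second result can be read as a minimax theorem. The efficacy of the normal scores test is at least $1/\sigma^2$ whenever the errors have variance at most $\sigma^2$. No test can guarantee more, because $1/\sigma^2$ is the Fisher information of $N(0,\sigma^2)$. Thus a statistician who knows only a bound on the variance loses nothing by insisting on a \emph{distribution-free} test.

Huber \cite{Huber64} developed a minimax theory for other kinds of prior knowledge. Over a class of distributions that is closed under mixing, the maximum likelihood estimator for the least informative member is minimax. His proof uses the convexity of the efficacy of an M-estimator as a function of the error distribution. Rank procedures lack this property, and Sacks and Ylvisaker \cite{SY82} found a class closed under mixing over which they are not minimax.

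The same issue has a concrete form in several dimensions. Let $\G$ be a compact group of $p\times p$ orthogonal matrices. We observe $X_1,\dots,X_n\in\R^p$, where the errors $X_i-\theta$ are i.i.d.\ from an unknown distribution $\mu$ that is \emph{$\G$-symmetric}, that is, invariant under $\G$. Central, sign and spherical symmetry are special cases. Huang and Sen \cite{HS23} used optimal transport (OT) to define signed-ranks in this model. From these they built a \emph{generalized Wilcoxon signed-rank} (GWSR) test and a confidence set for $\theta$, both exactly distribution-free. The construction depends on a \emph{reference distribution} $\nu$, which plays the role of the scores. They proved efficiency bounds for particular references over particular families of errors, and they showed that the information bound can be attained when $\mu$ is known. Two questions remain. Which reference should be used when $\mu$ is only known to lie in a class $\F$? And how much does distribution-freeness then cost?

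We answer both questions for every \emph{convex class} $\F$. The defining property is that if two random vectors have laws in $\F$, then so do their convex combinations, however the vectors depend on each other (Definition~\ref{def:class}). Each of the following constraints on an error $X$ has this property, and so does any combination of them.
\begin{enumerate}
\item[(a)] \emph{Moment bounds}: $\E V(X)\le c$ for a convex function $V$, such as a power $q\ge1$ of a norm.
\item[(b)] \emph{Bounded errors}: $X$ lies in a given convex body.
\item[(c)] \emph{Bounds on dispersion}: $X$ is dominated in the convex order by a given distribution, or its Gini mean difference $\E\|X-X'\|$ is at most $c$, where $X'$ is an independent copy of $X$.
\end{enumerate}

The local performance of the GWSR procedures is described by an efficacy matrix $K(\nu,\mu)$, which is at most the Fisher information $\I(\mu)$. Our results are as follows.
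\begin{enumerate}
\item Saddle point: for every $p$, every $\G$ and every convex class $\F$,
\[
\max_\nu\ \min_{\mu\in\F}\ \det K(\nu,\mu)=\min_{\mu\in\F}\ \det\I(\mu),
\]
where $\mu$ ranges over the members with finite information. The minimizer on the right is unique and log-concave. The maximum on the left is attained at the law of its score (Theorem~\ref{thm:main}).
\item Optimality among all procedures:
\begin{enumerate}
\item With this reference, the GWSR confidence set has minimax asymptotic volume (Theorem~\ref{thm:conf}).
\item If $\G$ is irreducible, the GWSR test has maximin local power (Corollary~\ref{cor:test}).
\end{enumerate}
\item General Chernoff--Savage inequalities: for every convex measure of scale, the sharp lower bound on the Fisher information in terms of that scale is also a lower bound on the efficacy of one fixed distribution-free test (Corollary~\ref{cor:scale}).
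\item Choice of reference: every reference is efficient at some log-concave distribution (Theorem~\ref{thm:lc}), but no compactly supported reference is minimax for any convex class (Corollary~\ref{cor:bounded}). There are also convex classes over which no M-estimator is minimax (Example~\ref{ex:M}).
\end{enumerate}
We know of no earlier minimax theorem of this generality for rank procedures, even when $p=1$.

\subsection{Literature Review}

\textbf{Efficiency of OT ranks.} Ranks defined by OT were introduced in \cite{CGHH17,HBCM21,DS23}; see \cite{HS25} for a review. Deb, Bhattacharya and Sen \cite{DBS21} and Huang and Sen \cite[Theorems 3.5--3.7]{HS23} give lower bounds on the efficiency relative to Hotelling's $T^2$ test for product distributions, their rotations, and elliptical distributions. Ding, Jiang, Li and Xue \cite{DJLX26} bound the efficiency of OT rank regression relative to least squares uniformly in the error distribution. All these results compare ranks with a Gaussian procedure, whereas we compare them with the best possible procedure for a general class. Efficiency at one specified density is treated in \cite[Theorem 3.9]{HS23} and \cite{HWZ26}. Reference distributions are compared numerically in \cite{HM21}.

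\textbf{Minimax rank procedures.} In one dimension, rank estimators are known to be minimax over particular neighborhoods of the normal distribution: gross-error neighborhoods \cite{Jaeckel71} and Kolmogorov neighborhoods \cite{Collins83}. The example of \cite{SY82} rules out a general theorem under Huber's hypothesis. Adaptive procedures \cite{Beran74,Stone75} attain the information bound by estimating the score function. Here the scores are fixed before the data are seen, so a single null distribution serves for all data sets.

\textbf{Analytic tools.} Proposition~\ref{prop:key} extends the idea behind the proof of the Chernoff--Savage inequality by Gastwirth and Wolff \cite{GW68}. The law of the score of a log-concave density is the \emph{moment measure} of Cordero-Erausquin and Klartag \cite{CK15}. Log-concavity enters through the theorem of Brascamp and Lieb \cite{BL76} on ground states. Minimizing the Fisher information with a Wasserstein penalty is the basic step of the scheme in \cite{GST09}. That a Wasserstein projection is described by a convex function with Lipschitz gradient was shown for the convex order in \cite{GJ20}.

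\subsection{Organization of the Paper}
Section~\ref{sec:ranks} recalls the signed-ranks, defines the efficacy matrix, and determines where it can equal the Fisher information. Section~\ref{sec:minimax} contains the minimax theorem, its consequences for testing, and examples. Confidence sets are treated in Section~\ref{sec:conf}. Appendices~\ref{app:disc}--\ref{app:aux} contain further discussion and all proofs.

\section{Multivariate Signed-Ranks and Their Efficacy}\label{sec:ranks}

\subsection{Preliminaries}
Let $\mathcal P$ be the set of $\G$-symmetric distributions on $\R^p$ that are integrable and have mean zero. We write $S$ for a uniform (Haar) random element of $\G$, independent of everything else. We write $d_1$ and $d_2$ for the Wasserstein distances, $m_2(\mu)=\int\|x\|^2d\mu$, and $\preceq$ for the Loewner order. The group $\G$ is \emph{irreducible} if its only invariant subspaces are $\{0\}$ and $\R^p$. Examples are the orthogonal group and the signed permutation group. A symmetric matrix that commutes with an irreducible group is a multiple of the identity $\Id$.

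\begin{definition}[Regular distribution]
A distribution $\mu$ is \emph{regular} if it has a density $f$ with $\sqrt f$ in the Sobolev space $H^1(\R^p)$. Its \emph{score} is $\ell=-\nabla f/f$. With $X\sim\mu$, its \emph{score law} is the law of $\ell(X)$, and its \emph{Fisher information} is
\[
\I(\mu)=\E[\ell(X)\ell(X)^\top]=4\int\nabla\sqrt f\,(\nabla\sqrt f)^\top .
\]
\end{definition}

Regularity is the usual condition of differentiability in quadratic mean for the location model. It is equivalent to $f\in W^{1,1}(\R^p)$ together with $\ell\in L^2(\mu)$. The matrix $\I(\mu)$ is then positive definite.

\begin{definition}[Reference distribution]
A \emph{reference} is a distribution $\nu\in\mathcal P$ with a finite and nonsingular covariance matrix $\Sigma_\nu$.
\end{definition}

This is called the effective reference distribution in \cite{HS23}. The score law of a regular $\mu\in\mathcal P$ is a reference with covariance matrix $\I(\mu)$.

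We use McCann's theorem \cite{McCann95} in the following form. If $\mu$ has a density, then exactly one coupling of $\mu$ and $\nu$ has cyclically monotone support. It is the law of $(X,\nabla\psi(X))$, where $X\sim\mu$ and $\psi$ is convex. We call $\nabla\psi$ the OT map from $\mu$ to $\nu$. Weak limits preserve cyclical monotonicity, so we have:
\begin{equation}\label{eq:stab}
\begin{gathered}
\text{cyclically monotone couplings whose marginals converge weakly to $\mu$ and $\nu$}\\
\text{converge weakly to the law of $(X,\nabla\psi(X))$.}
\end{gathered}
\end{equation}
If $\mu$ and $\nu$ are $\G$-symmetric, uniqueness makes $\nabla\psi$ \emph{equivariant}: $\nabla\psi(Qx)=Q\nabla\psi(x)$ for $Q\in\G$ and $\mu$-a.e.\ $x$.

\subsection{The GWSR Statistic}
Fix $h_1,\dots,h_n\in\R^p$, which may depend on $n$. Following \cite{HS23}, minimize
\[
\sum_{i=1}^n\|X_i-\theta-Q_ih_{\sigma(i)}\|^2
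\]
over $Q_1,\dots,Q_n\in\G$ and permutations $\sigma$. The vectors $T_i(\theta)=Q_ih_{\sigma(i)}$ at the minimum are the \emph{signed-ranks}. For each $\theta$ they are unique for almost every sample, and ties are broken measurably. The GWSR statistic is
\[
\W_n(\theta)=n^{-1/2}\sum_{i=1}^nT_i(\theta).
\]
Suppose that $\theta$ is the true center and that the errors have a $\G$-symmetric density. Then $\W_n(\theta)$ has the law of $n^{-1/2}\sum_jS_jh_j$, where the $S_j$ are i.i.d.\ uniform on $\G$ \cite[Proposition 2.2]{HS23}. Fix $\alpha\in(0,1)$, and let $c_n$ be the $1-\alpha$ quantile of $\W_n^\top\Sigma_\nu^{-1}\W_n$ under this law. The GWSR confidence set is
\begin{equation}\label{eq:conf}
\mathcal C_n=\{\theta:\ \W_n(\theta)^\top\Sigma_\nu^{-1}\W_n(\theta)\le c_n\}.
\end{equation}
The GWSR test rejects ${\rm H}_0:\theta=0$ when $0\notin\mathcal C_n$. Statements about these two procedures use the following assumption.

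\begin{assumption}\label{ass}
We have $\E S=0$, and the average of the laws of $Sh_1,\dots,Sh_n$ converges to $\nu$ in $d_2$.
\end{assumption}

The first condition holds if $-\Id\in\G$. The second holds almost surely if the $h_j$ are drawn independently from $\nu$.

\begin{definition}[Efficacy matrix]
Let $X\sim\mu$ be regular, and let $\nabla\psi$ be the OT map from $\mu$ to $\nu$. Define
\[
M(\nu,\mu)=\E[\nabla\psi(X)\,\ell(X)^\top],\qquad K(\nu,\mu)=M(\nu,\mu)^\top\Sigma_\nu^{-1}M(\nu,\mu).
\]
\end{definition}

The matrix $M$ is symmetric and positive semidefinite (Lemma~\ref{lem:M}). If $\mu\in\mathcal P$, then $M$, $K$ and $\I(\mu)$ commute with $\G$. Moreover,
\begin{equation}\label{eq:resid}
\I(\mu)-K(\nu,\mu)={\rm Cov}\big(\ell(X)-M\Sigma_\nu^{-1}\nabla\psi(X)\big)\succeq0 .
\end{equation}
The next result (proved in Appendix~\ref{pf:lin}) explains the role of $K$. Its last assertion is essentially \cite[Theorem 3.4]{HS23}. We write $\chi^2_p(\alpha)$ for the upper $\alpha$ quantile of $\chi^2_p$. We write $\beta(\lambda)$ for the probability that a noncentral $\chi^2_p$ variable with noncentrality $\lambda$ exceeds this quantile.

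\begin{prop}[Asymptotic linearity]\label{prop:lin}
Suppose that Assumption~\ref{ass} holds and that $\mu\in\mathcal P$ is regular. If $\theta$ is the true center, then $\W_n(\theta)$ converges in distribution to $N(0,\Sigma_\nu)$, and for every $R>0$,
\[
\sup_{\|\xi\|\le R}\big\|\W_n(\theta+\xi/\sqrt n)-\W_n(\theta)+M(\nu,\mu)\xi\big\|\to0\quad\text{in probability}.
\]
The power of the GWSR test against $\theta=\xi/\sqrt n$ converges to $\beta(\xi^\top K(\nu,\mu)\xi)$.
\end{prop}

\subsection{Connection to Log-Concave Distributions}
In one dimension the Wilcoxon test is efficient at the logistic distribution, and the normal scores test is efficient at the normal distribution. The following result (proved in Appendix~\ref{pf:lc}) gives the general correspondence. Its second part is a restatement of the main theorem of \cite{CK15}.

\begin{theorem}[Where a reference is efficient]\label{thm:lc}
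\leavevmode
\begin{enumerate}
\item[(i)] Let $\mu\in\mathcal P$ be regular. There is a reference $\nu$ with $K(\nu,\mu)=\I(\mu)$ if and only if $\mu$ is log-concave. In that case the score law of $\mu$ is such a reference.
\item[(ii)] Every reference is the score law of exactly one regular log-concave $\mu\in\mathcal P$.
\end{enumerate}
\end{theorem}

Thus every reference is optimal somewhere, and a choice between references must depend on what is known about the errors. Part (i) also shows that a GWSR procedure can match the information bound over a class only if the least informative member of the class is log-concave.

\section{Minimax Distribution-Free Tests}\label{sec:minimax}

\subsection{Convex Classes}
Random vectors $X_1,\dots,X_k$ are \emph{jointly symmetric} if $(QX_1,\dots,QX_k)$ has the same law for all $Q\in\G$.

\begin{definition}[Convex class]\label{def:class}
A set $\F\subset\mathcal P$ is a \emph{convex class} if:
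\begin{enumerate}
\item[(i)] whenever $X$ and $Y$ are jointly symmetric and have laws in $\F$, the law of $(1-t)X+tY$ is in $\F$ for all $t\in[0,1]$;
\item[(ii)] $\F$ is closed in $d_1$, and $\sup_{\mu\in\F}\int\|x\|\,d\mu<\infty$;
\item[(iii)] the set $\Fr$ of its regular members is not empty.
\end{enumerate}
\end{definition}

A convex class need not be closed under mixing. Its members may be multimodal, have dependent coordinates, or have infinite variance.

\subsection{The Saddle Point}
The following is our main result (see Appendix~\ref{pf:main} for the proof). It holds for every compact $\G$, including the trivial group.

\begin{theorem}[Minimax theorem]\label{thm:main}
Let $\F$ be a convex class.
\begin{enumerate}
\item[(i)] The function $\det\I(\cdot)$ has a unique minimizer $\mu_0$ on $\Fr$. It is the only member of $\Fr$ that satisfies
\begin{equation}\label{eq:foc}
\tr\big(\I(\mu_0)^{-1}\I(\mu)\big)\ge p\qquad\text{for all }\mu\in\Fr .
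\end{equation}
\item[(ii)] The density of $\mu_0$ is $e^{-U}$ with $U$ convex. Put $\I_0=\I(\mu_0)$. On the interior of $\{U<\infty\}$, the Schwartz distribution $\nabla U^\top\I_0^{-1}\nabla U-2\tr(\I_0^{-1}\nabla^2U)$ is a convex function.
\item[(iii)] Let $\nu_0$ be the score law of $\mu_0$. For every $\mu\in\Fr$, the matrix $M(\nu_0,\mu)$ is positive definite and
\begin{equation}\label{eq:harm}
\tr\big(\I_0\,M(\nu_0,\mu)^{-1}\big)\le p .
\end{equation}
Consequently, for every reference $\nu$ and every $\mu\in\Fr$,
\begin{equation}\label{eq:saddle}
\det K(\nu,\mu_0)\ \le\ \det K(\nu_0,\mu_0)=\det\I_0\ \le\ \det K(\nu_0,\mu).
\end{equation}
\item[(iv)] Call a reference $\nu$ \emph{minimax} if $\det K(\nu,\mu)\ge\det\I_0$ for all $\mu\in\Fr$. Every minimax reference is an invertible linear image of $\nu_0$. If $\G$ is irreducible, it is a dilation of $\nu_0$.
\end{enumerate}
\end{theorem}

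Part (ii) says that the square root of the least favorable density solves a Schr\"odinger equation with a convex potential. The Gaussian density corresponds to a quadratic potential.

\begin{remark}[On the proof of Theorem~\ref{thm:main}]
Write the error as $X=\nabla\phi(H)$, with $H\sim\nu$ and $\phi$ convex. Formally $M=\E[(\nabla^2\phi(H))^{-1}]$, which is convex in $\phi$. This suggests that averaging of random vectors is the right operation for ranks. The difficulty is that nothing is known in advance about the shape, support or smoothness of $\mu_0$. We therefore replace the constraint $\mu\in\F$ by a penalty on the Wasserstein distance to $\F$. Convexity of $\F$ implies that the first variation of this penalty is a \emph{convex} function on $\R^p$. The penalized minimizer is then a ground state with a convex potential, and so is smooth and log-concave. At such a ground state we prove an inequality for $M$ that holds for all regular $\mu$ with finite variance (Proposition~\ref{prop:key}). Finally we pass to the limit in the penalty.
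\end{remark}

When $\G$ is irreducible, all the matrices above are multiples of $\Id$, and \eqref{eq:saddle} controls the power in every direction. This and the next two corollaries are proved in Appendix~\ref{pf:cor}.

\begin{corollary}[Maximin test]\label{cor:test}
Let $\G$ be irreducible, let $\F$ be a convex class, and suppose that Assumption~\ref{ass} holds with $\nu=\nu_0$.
\begin{enumerate}
\item For every $\mu\in\Fr$ and $\xi\in\R^p$, the limiting power of the GWSR test against $\theta=\xi/\sqrt n$ is at least $\beta(\xi^\top\I_0\xi)$.
\item Consider any sequence of tests that has asymptotic level $\alpha$ and convergent local power functions when the errors have law $\mu_0$. For every $c>0$, there is $\xi$ with $\|\xi\|=c$ at which its limiting power under $\mu_0$ is at most $\beta(\xi^\top\I_0\xi)$.
\end{enumerate}
\end{corollary}

\begin{remark}[Unsigned ranks]
Up to a factor that depends on the sampling proportions, $K(\nu,\mu)$ is also the efficacy matrix of the two-sample rank Hotelling test with identity score \cite{DBS21}. Theorem~\ref{thm:main} with $\G=\{\Id\}$ applies to that test, with no symmetry assumption on the errors.
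\end{remark}

\subsection{Chernoff--Savage Inequalities for General Scales}
Signed-ranks do not change when the errors are rescaled. One reference therefore serves for all dilations of $\F$, and the size of the errors need not be known or estimated.

Call $\tau:\mathcal P\to[0,\infty]$ a \emph{convex scale} if $\tau(aX)=a\tau(X)$ for $a>0$ and $\{\tau\le1\}$ is a convex class. Here $\tau(X)$ denotes the value at the law of $X$. Examples are $(\E\|X\|^q)^{1/q}$ for any norm and any $q\in[1,\infty]$, the sub-Gaussian norm, and the Gini mean difference.

\begin{corollary}[Sharp efficacy bounds]\label{cor:scale}
Let $\tau$ be a convex scale. Let $c_\tau$ be the largest constant such that $(\det\I(\mu))^{1/p}\ge c_\tau/\tau(\mu)^2$ for all regular $\mu\in\mathcal P$. Then there is a reference $\nu_\tau$ such that
\[
\big(\det K(\nu_\tau,\mu)\big)^{1/p}\ \ge\ \frac{c_\tau}{\tau(\mu)^2}\qquad\text{for all regular }\mu\in\mathcal P .
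\]
\end{corollary}

For $p=1$ and the standard deviation, the inequality for $\I$ is the Cram\'er--Rao inequality, and the inequality for $K$ is that of Chernoff and Savage.

\subsection{Choice of the Reference Distribution}

\begin{example}[Moment bounds and bounded errors]
Let $\F=\{\mu\in\mathcal P:\int V\,d\mu\le c\}$, where $V$ is convex, tends to infinity, and is invariant under $\G$ and under signed permutations. Suppose that $\lambda>0$ is such that the normalized ground state $u$ of $-4\Delta+\lambda V$ satisfies $\int Vu^2=c$. By the variational characterization of $u$, the density $u^2$ minimizes $\tr\I$ on $\Fr$. By symmetry its information is a multiple of $\Id$. So \eqref{eq:foc} holds, and $u^2$ is the density of $\mu_0$. For errors confined to a convex body with the same symmetries, $u$ is the first Dirichlet eigenfunction. Table~\ref{tab} lists four cases.
\end{example}

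\begin{table}[ht]
\centering
\caption{Least favorable densities and minimax references, up to normalization and dilation respectively. Here $-a\approx-1.0188$ is the largest zero of ${\rm Ai}'$, and $j$ is the first positive zero of the Bessel function $J_{p/2-1}$.}\label{tab}
\begin{tabular}{llll}
\toprule
Class & Density of $\mu_0$ & Reference $\nu_0$ & $(\det\I_0)^{1/p}$\\
\midrule
$\E\|X\|^2\le p$ & $e^{-\|x\|^2/2}$ & $N(0,\Id)$ & $1$\\
$\E\|X\|_1\le p$ & $\prod_k{\rm Ai}(2a|x_k|/3-a)^2$ & score law (a product) & $16a^3/27$\\
$\|X\|_\infty\le1$ & $\prod_k\cos^2(\pi x_k/2)$ & product of Student $t_3$ & $\pi^2$\\
$\|X\|\le1$ & $\|x\|^{2-p}J_{p/2-1}(j\|x\|)^2$ & score law (spherical) & $4j^2/p$\\
\bottomrule
\end{tabular}
\end{table}

The choice matters. For errors in $[-1,1]^p$, the $t_3$ reference guarantees $(\det K)^{1/p}\ge\pi^2\approx9.87$. The Gaussian reference guarantees at most $2\pi\approx6.28$, and the uniform reference on a cube at most $3$ (Appendix~\ref{app:cube}). The uniform and spherical uniform references are common in the literature and are among those suggested in \cite[Remark 3.3]{HS23}. The next result applies to both.

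\begin{corollary}[Bounded references]\label{cor:bounded}
A compactly supported reference is not minimax for any convex class.
\end{corollary}

Our last example is a counterpart of the one in \cite{SY82}, with the roles of rank procedures and M-estimators exchanged.

\begin{example}[No M-estimator is minimax]\label{ex:M}
Let $\F$ consist of the laws in $\mathcal P$ with $\E\|X\|^2\le2p$ and $\E\ip XZ\le p$ for every coupling of $X$ with $Z\sim N(0,\Id)$. This is a convex class. Proposition~\ref{prop:key} with $V=\|x\|^2$ and $B=\Id$ gives $\tr M(N(0,\Id),\mu)\ge p$ on $\Fr$. By the Cauchy--Schwarz inequality, $\tr\I(\mu)\ge p$. Hence $\mu_0=\nu_0=N(0,\Id)$ by \eqref{eq:foc}.

An M-estimator with a fixed score function $g$ has efficacy matrix $\E[\ell g^\top]\,{\rm Cov}(g)^{-1}\,\E[g\ell^\top]$. Its determinant reaches $1$ at $\mu_0$ only if $g$ is affine, and then the efficacy matrix is the inverse covariance matrix of the errors. Take a regular, spherical, non-Gaussian law with covariance $\Id$. For this law $\max\E\ip XZ<p$, so a slightly larger dilation of it lies in $\F$. At that dilation the efficacy of an affine $g$ has determinant less than $1$.
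\end{example}

\section{Distribution-Free Confidence Sets of Minimax Volume}\label{sec:conf}

The determinant in Theorem~\ref{thm:main} measures the volume of the confidence set \eqref{eq:conf}. The following result (proved in Appendix~\ref{pf:conf}) does not require irreducibility, so it covers central and sign symmetry. Let $\kappa$ be the volume of the ball of radius $\chi^2_p(\alpha)^{1/2}$ in $\R^p$.

\begin{theorem}[Minimax volume]\label{thm:conf}
Let $\F$ be a convex class, suppose that Assumption~\ref{ass} holds with $\nu=\nu_0$, and put $v_0=\kappa(\det\I_0)^{-1/2}$.
\begin{enumerate}
\item For every $n$ and every $\G$-symmetric error density, in $\F$ or not, $\mathcal C_n$ covers the true center with probability at least $1-\alpha$.
\item For every $\mu\in\Fr$, in probability,
\[
n^{p/2}\vol(\mathcal C_n)\to\kappa\,(\det K(\nu_0,\mu))^{-1/2}\le v_0 .
\]
\item Let $\mathcal C_n'$ be any measurable confidence sets. Suppose that under errors with law $\mu_0$, for every $\theta$, we have $\liminf_n\PP_\theta(\theta\in\mathcal C'_n)\ge1-\alpha$ and $n^{p/2}\vol(\mathcal C_n')\le v+o_P(1)$. Then $v\ge v_0$.
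\end{enumerate}
\end{theorem}

The competitor in part 3 may use the error distribution, and it needs to be valid only asymptotically and only at that distribution. In terms of worst-case volume over a convex class, exact validity under all symmetric densities therefore costs nothing.

\appendix

\section{Some Discussions}\label{app:disc}

\subsection{Scope of the Results}
As in \cite{CS58,Huber64,HS23}, the limit in $n$ is taken for each fixed error distribution, and the worst case is taken afterwards. We do not claim that the convergence is uniform over $\F$. For a reducible group, \eqref{eq:harm} bounds an average over directions, and we do not claim that $K(\nu_0,\mu)\succeq\I_0$. Convex classes have bounded first moments. They do not include gross-error neighborhoods, for which bounded scores are appropriate \cite{Jaeckel71}.

\subsection{Classical References for Bounded Errors}\label{app:cube}
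By taking product distributions, it suffices to consider $p=1$. Let $J$ be the quantile function of the normal or uniform reference, scaled to have variance one. Describe $\mu$ by $w=f\circ F^{-1}$, where $F$ is its distribution function. Its support has length $\int_0^1 1/w$, its information is $\int_0^1(w')^2$, and $M=-\int_0^1Jw'$.

Take $w=c(J')^{-1/2}$ on $[\delta,1-\delta]$, take $w(s)=w(1-s)=w(\delta)(s/\delta)^{2/3}$ for $s<\delta$, and choose $c$ so that $\int1/w=2$. This defines a regular symmetric law on $[-1,1]$. As $\delta\to0$,
\[
M=\int_0^1wJ'\ \to\ \frac12\Big(\int_0^1\sqrt{J'}\Big)^2 .
\]
The limit is $\sqrt{2\pi}$ for the normal reference and $\sqrt3$ for the uniform one, and $K=M^2$.

\section{Proofs}\label{app:proofs}

Throughout, $\chi$ is a smooth, radial, compactly supported function with $0\le\chi\le1$ that equals $1$ on the unit ball, and $\chi_R=\chi(\cdot/R)$. The lemmas of Appendix~\ref{app:aux} do not depend on the results proved here.

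\subsection{Proof of Proposition~\ref{prop:lin}}\label{pf:lin}
We may take $\theta=0$. Write $T_i=T_i(0)$. By duality for the assignment problem, there are numbers $a_i,b_j$ with $a_i+b_j\ge\ip{X_i}{Qh_j}$ for all $i,j,Q$, with equality for the matched triples. Hence the set $\{(QX_i,QT_i):Q\in\G,\ i\le n\}$ is cyclically monotone. Apply \eqref{eq:stab} to the law of $(SX_N,ST_N)$ given the data, where $N$ is uniform on $\{1,\dots,n\}$. For a smooth, compactly supported, equivariant $g:\R^p\to\R^p$, Assumption~\ref{ass} then gives
\[
\frac1n\sum_i\|T_i-g(X_i)\|^2\to\delta_g^2:=\E\|\nabla\psi(X)-g(X)\|^2
\]
almost surely. The left side is bounded by a constant, so its mean converges as well.

Replacing $X_i$ by $SX_i$ preserves the law of the sample. It multiplies $T_i-g(X_i)$ by $S$ and leaves the other terms unchanged. Since $\E S=0$, the terms are orthogonal in $L^2$. With $G_n(\theta)=n^{-1/2}\sum_ig(X_i-\theta)$, we obtain
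\begin{equation}\label{eq:hajek}
\E\|\W_n(0)-G_n(0)\|^2\to\delta_g^2 .
\end{equation}
Approximating $\nabla\psi$ in $L^2(\mu)$ and averaging over $\G$, we can make $\delta_g$ arbitrarily small. The central limit theorem now gives the normal limit of $\W_n(0)$.

Fix $\xi$. The law of the sample $(X_i-\xi/\sqrt n)_i$ is contiguous to that of $(X_i)_i$ \cite[Theorem 7.2]{vdV98}. So \eqref{eq:hajek} implies that for each $\eta>0$,
\[
\limsup_n\PP\big(\|\W_n(\xi/\sqrt n)-G_n(\xi/\sqrt n)\|>\eta\big)\to0\qquad\text{as }\delta_g\to0 .
\]
By Taylor expansion and integration by parts, $G_n(\xi/\sqrt n)-G_n(0)\to-\E[g\ell^\top]\xi$ in probability. Also $\E[g\ell^\top]\to M$ as $\delta_g\to0$. Therefore $F_n(\xi):=\W_n(0)-\W_n(\xi/\sqrt n)\to M\xi$ in probability. This gives the limiting power.

For uniformity we use convexity, as in \cite{Jaeckel72}. The vector $-\W_n(\xi/\sqrt n)$ is a subgradient of the convex function $\xi\mapsto\max_{Q_i,\sigma}\sum_i\ip{X_i-\xi/\sqrt n}{Q_ih_{\sigma(i)}}$, so $F_n$ is monotone. Any subsequence has a further subsequence along which, almost surely, $F_n(\zeta)\to M\zeta$ for all rational $\zeta$. Along it, let $\xi_n\to\xi$. The inequalities $\ip{F_n(\xi_n)-F_n(\zeta)}{\xi_n-\zeta}\ge0$, at the vertices $\zeta$ of a simplex around $\xi$, show that $F_n(\xi_n)$ is bounded. Every limit point $y$ satisfies $\ip{y-M\zeta}{\xi-\zeta}\ge0$ for all $\zeta$, which forces $y=M\xi$. Hence the convergence is uniform on compact sets. \qed

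\subsection{Proof of Theorem~\ref{thm:lc}}\label{pf:lc}
(i) If $f=e^{-U}$ with $U$ convex, then $\ell=\nabla U$ is the OT map from $\mu$ to its score law $\nu$. So $M=\Sigma_\nu=K=\I(\mu)$.

Conversely, suppose that $K(\nu,\mu)=\I(\mu)$. Then $M$ is positive definite, and \eqref{eq:resid} gives $\ell=A\nabla\psi$ $\mu$-a.e., where $A=M\Sigma_\nu^{-1}$. As a product of two positive definite matrices, $A=PDP^{-1}$ with $D$ diagonal and positive.

Let $\Omega$ be the interior of $\{\psi<\infty\}$. It is convex and $\mu(\Omega)=1$. On $\Omega$, the gradient of $\log(f+\delta)$ is bounded in norm by $\|A\nabla\psi\|$, which is locally bounded and does not depend on $\delta>0$. Letting $\delta\to0$, we find that $U=-\log f$ has a finite, locally Lipschitz version on $\Omega$, with $\nabla U=A\nabla\psi$.

The Hessian of a mollification of $U$ is therefore a symmetric matrix of the form $AH$ with $H\succeq0$. Put $H'=P^{-1}HP^{-\top}\succeq0$. Then $DH'=P^{-1}(AH)P^{-\top}$ is symmetric, so $D$ and $H'$ commute and $DH'\succeq0$. Thus $AH\succeq0$, and $U$ is convex on $\Omega$.

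(ii) The theorem of \cite{CK15} states the following. A probability measure with mean zero that is not supported on a hyperplane is the image of a probability density $e^{-U}$ under $\nabla U$, for a convex and \emph{essentially continuous} $U$; and $U$ is unique up to translation. Essential continuity means that $U$ is lower semicontinuous and that $e^{-U}$ vanishes almost everywhere, for surface measure, on the boundary of $\{U<\infty\}$.

This condition holds exactly when $e^{-U}$ is absolutely continuous on almost all lines parallel to the axes, that is, when $e^{-U}\in W^{1,1}(\R^p)$. Since $m_2(\nu)<\infty$, the density $e^{-U}$ is regular. Its translate with mean zero is unique, and so it is $\G$-symmetric. \qed

\subsection{An Inequality at a Ground State}

\begin{prop}\label{prop:key}
Let $V:\R^p\to\R$ have a Lipschitz gradient, and suppose that $V-\eps\|\cdot\|^2$ is convex for some $\eps>0$. Let $u$ be the positive ground state of $-4\Delta+V$ with $\int u^2=1$. Let $\mu_V$ have density $u^2$, information $\I_V$ and score law $\nu_V$. Then for every regular $\mu$ with $m_2(\mu)<\infty$, there is a coupling of $X_V\sim\mu_V$ and $X\sim\mu$ such that for all $p\times p$ matrices $B$,
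\[
\tr\big(B^\top M(\nu_V,\mu)B\big)\ \ge\ 2\tr(B^\top\I_V)-\tr\I_V-\tfrac12\,\E\ip{\nabla V(X_V)}{X-X_V}.
\]
\end{prop}

\begin{proof}
The ground state lies in $H^1$ and $m_2(\mu_V)<\infty$. It is $C^3$ by Schauder estimates. Write $u^2=e^{-U}$ and $C=\nabla^2U$. By \cite[Theorem 6.1]{BL76}, the ground state for a potential that is a positive multiple of $\|x\|^2$ plus a convex function is a Gaussian function times a log-concave function. So $C\succeq c\,\Id$ for some $c>0$. Hence $\nabla U$ is a $C^1$ diffeomorphism of $\R^p$, and $\nu_V$ has a positive density.

\emph{Step 1: integration by parts.} If $\lambda$ is the eigenvalue, then $V-\lambda=\|\nabla U\|^2-2\Delta U$. Differentiating gives $\dv(Ce^{-U})=-\frac12e^{-U}\nabla V$. Thus every $C^1$ vector field $g$, with Jacobian $Dg$, satisfies
\begin{equation}\label{eq:ibp}
\int\chi_R^2\tr(C\,Dg)\,d\mu_V=\int\big\langle g,\ \tfrac12\chi_R^2\nabla V-2\chi_RC\nabla\chi_R\big\rangle\,d\mu_V .
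\end{equation}
Both $\nabla U$ and $\nabla V$ are in $L^2(\mu_V)$. Taking $g=\nabla U$ gives $\|\chi_RC\|^2\le c_1+c_2\|\chi_RC\|$ in the norm of $L^2(\mu_V)$, uniformly in $R\ge1$. Hence $C\in L^2(\mu_V)$. Integrating $\chi_RC$ by parts and letting $R\to\infty$ gives the first identity below, and \eqref{eq:ibp} with $g(x)=x$ gives the second:
\begin{equation}\label{eq:virial}
\E\,C(X_V)=\I_V,\qquad \tr\I_V=\tfrac12\,\E\ip{\nabla V(X_V)}{X_V}.
\end{equation}

\emph{Step 2: the coupling.} Let $\nabla\psi$ be the OT map from $\mu$ to $\nu_V$, and let $\phi$ be the convex conjugate of $\psi$. It is finite everywhere because $\nu_V$ has full support. Put $H=\nabla U(X_V)\sim\nu_V$ and $X=\nabla\phi(H)$. Then $X\sim\mu$ and $H=\nabla\psi(X)$ almost surely.

By Alexandrov's theorem, a convex function has a second-order Taylor expansion at almost every point of its domain. The Hessian in this expansion, denoted $\nabla^2$, is the density of the absolutely continuous part of the distributional Hessian \cite[Section 6.4]{EG92}.

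Apply \eqref{eq:ibp} to $g=\nabla\phi_k\circ\nabla U$, where $\phi_k$ are mollifications of $\phi$. Then $\tr(C\,Dg)=\tr(C\,\nabla^2\phi_k(\nabla U)\,C)\ge0$. Almost everywhere, $\nabla^2\phi_k\to\nabla^2\phi$ and $\nabla\phi_k\to\nabla\phi$, and the gradients are locally bounded uniformly in $k$. Let $k\to\infty$ and then $R\to\infty$, using Fatou's lemma on the left. The term with $\nabla\chi_R$ is $O(1/R)$, because $X$ and $C(X_V)$ are square integrable. Writing $C=C(X_V)$, we get
\begin{equation}\label{eq:phi}
\E\tr\big(C\,\nabla^2\phi(H)\,C\big)\le\tfrac12\,\E\ip{\nabla V(X_V)}{X}.
\end{equation}

\emph{Step 3: a pointwise inequality.} For $y,z\in\R^p$, the Fenchel--Young inequality gives
\[
\psi(X\pm ty)+\phi(H\pm tz)\ge\ip{X\pm ty}{H\pm tz},
\]
with equality at $t=0$. Add the two inequalities, subtract twice the equality, divide by $t^2$ and let $t\to0$. Since $X$ and $H$ have densities, almost surely
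\[
y^\top\nabla^2\psi(X)y+z^\top\nabla^2\phi(H)z\ge2\ip yz\qquad\text{for all }y,z .
\]
Summing over corresponding columns $y$ of $B$ and $z$ of $C$,
\[
\tr\big(B^\top\nabla^2\psi(X)B\big)+\tr\big(C\,\nabla^2\phi(H)\,C\big)\ge2\tr(B^\top C).
\]
Take expectations and use Lemma~\ref{lem:M}, \eqref{eq:phi} and \eqref{eq:virial}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
We first prove a version for the trace.

\begin{prop}\label{prop:trace}
Let $\F$ be a convex class. Then $\tr\I(\cdot)$ has a unique minimizer $\mu_*$ on $\Fr$. Its density is $e^{-U}$ with $U$ convex, and $\|\nabla U\|^2-2\Delta U$ is a convex function on the interior of $\{U<\infty\}$. Its information $\I_*$ and score law $\nu_*$ satisfy
\begin{equation}\label{eq:star}
\tr\big(B^\top M(\nu_*,\mu)B\big)\ge2\tr(B^\top\I_*)-\tr\I_*
\end{equation}
for all $\mu\in\Fr$ and all $p\times p$ matrices $B$.
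\end{prop}

\begin{proof}
\emph{Step 1: penalization.} Fix $\eps>0$. We minimize
\[
\Lambda_\eps(\rho,\bar\rho)=\tr\I(\rho)+\eps\,m_2(\rho)+\eps^{-1}d_2^2(\rho,\bar\rho)
\]
over regular $\G$-symmetric $\rho$ and over $\bar\rho\in\F$. By Lemma~\ref{lem:trunc}, $\Fr$ has a compactly supported member, so the infimum is finite. Along a minimizing sequence, $\tr\I(\rho)$, $m_2(\rho)$ and $m_2(\bar\rho)$ are bounded. Along a subsequence, $\rho$ converges as in Lemma~\ref{lem:comp} and $\bar\rho$ converges in $d_1$. The class $\F$ is closed and each term of $\Lambda_\eps$ is lower semicontinuous. So a minimizer $(\mu_\eps,\bar\mu_\eps)$ exists. Let $u=u_\eps$ be the square root of the density of $\mu_\eps$.

\emph{Step 2: the penalty has a convex potential.} Let $(X_\eps,Y)$ be the optimal coupling of $\mu_\eps$ and $\bar\mu_\eps$. It is unique, hence jointly symmetric. Put $Z=X_\eps-Y$. We claim that every square integrable $Y'$ with law in $\F$, coupled in any way with $(X_\eps,Y)$, satisfies
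\begin{equation}\label{eq:proj}
\E\ip Z{Y'-Y}\le0 .
\end{equation}
Replacing $(X_\eps,Y,Y')$ by $(SX_\eps,SY,SY')$ changes neither the law of $(X_\eps,Y)$, nor the law of $Y'$, nor the expectation. So we may assume that the triple is jointly symmetric. Then $Y+t(Y'-Y)$ has law in $\F$ for $t\in[0,1]$. Minimality of $\bar\mu_\eps$ gives $\E\|Z-t(Y'-Y)\|^2\ge\E\|Z\|^2$, and \eqref{eq:proj} follows as $t\to0$.

Taking $Y'\sim\bar\mu_\eps$ in \eqref{eq:proj} shows that $(Z,Y)$ is itself an optimal coupling of its marginals. So $Y\in\partial\omega(Z)$ almost surely, for a proper lower semicontinuous convex function $\omega$. Then $X_\eps=Z+Y$ is a subgradient at $Z$ of the strongly convex function $\omega+\frac12\|\cdot\|^2$. The conjugate $v$ of this function is finite and convex, has a $1$-Lipschitz gradient, and satisfies
\[
Z=\nabla v(X_\eps)\quad\text{almost surely}.
\]
Let $m_2(\rho)<\infty$, and couple $X'\sim\rho$ optimally with $X_\eps$. Expand $\E\|Z+(X'-X_\eps)\|^2$ and use $\ip Z{X'-X_\eps}\le v(X')-v(X_\eps)$. This gives
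\begin{equation}\label{eq:upper}
d_2^2(\rho,\bar\mu_\eps)\le d_2^2(\mu_\eps,\bar\mu_\eps)+2\int v\,d(\rho-\mu_\eps)+d_2^2(\rho,\mu_\eps).
\end{equation}

\emph{Step 3: $u$ is locally bounded away from zero.} For a smooth $\G$-invariant $\zeta$ with compact support in the ball $\mathbb B_R$ of radius $R$ about the origin, let $\rho_t$ have density $(u+t\zeta)^2/z_t$, where
\[
z_t=1+2t\int u\zeta+t^2\int\zeta^2 .
\]
Suppose first that $\zeta\ge0$ and $t>0$. Then $z_t\ge1$, so $\tr\I(\rho_t)\le4\int\|\nabla u+t\nabla\zeta\|^2$. Also $\rho_t$ is a mixture of $\mu_\eps$, with weight $1/z_t$, and a distribution on $\mathbb B_R$. Since $d_2^2$ is convex under mixing, the last two terms of $\Lambda_\eps(\cdot,\bar\mu_\eps)$ increase by at most $c_R(z_t-1)$, where $c_R$ does not depend on $\zeta$ or $t$. Minimality gives, as $t\to0$,
\[
4\int\ip{\nabla u}{\nabla\zeta}+c_R\int u\zeta\ge0 .
\]
Since $u$ is invariant, averaging over $\G$ extends this to all nonnegative test functions on $\mathbb B_R$. Thus $u$ is a nonnegative weak supersolution of $-4\Delta+c_R$ on $\mathbb B_R$. The weak Harnack inequality \cite[Theorem 8.18]{GT01} bounds the essential infimum of $u$ on $\mathbb B_{R/4}$ from below by a positive multiple of $\int_{\mathbb B_{R/2}}u$. This integral is positive for large $R$, which proves the claim.

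In particular, $\mu_\eps$ has full support. Since $(X_\eps,Z)$ is jointly symmetric, $\nabla v$ is equivariant, and so $v$ is invariant.

\emph{Step 4: $u$ is a ground state.} Now let $\zeta$ have either sign, with $\int u\zeta=0$. We show that $d_2^2(\rho_t,\mu_\eps)=O(t^2)$. By Step 3, for small $|t|$ the function $u^2+2tu\zeta$ is the density of a distribution $\rho'_t$, and it is at least some $b>0$ on $\mathbb B_R$. Solving a Neumann problem on $\mathbb B_R$ gives a vector field $m\in L^2$, vanishing outside $\mathbb B_R$, with $\dv m=-2u\zeta$ on $\R^p$. Then $\partial_t\rho'_t+\dv m=0$, and the Benamou--Brenier bound \cite[Theorem 8.3.1]{AGS08} gives
\[
d_2(\rho'_t,\mu_\eps)\le|t|\,b^{-1/2}\|m\|_{L^2}.
\]
Finally, $\rho_t$ is a mixture of $\rho'_t$ and a distribution on $\mathbb B_R$ that has weight $O(t^2)$. This proves the bound.

Put $V_\eps=\eps\|\cdot\|^2+2\eps^{-1}v$. By minimality and \eqref{eq:upper},
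\begin{align*}
0&\le\tr\I(\rho_t)-\tr\I(\mu_\eps)+\int V_\eps\,d(\rho_t-\mu_\eps)+O(t^2)\\
&=2t\int\big(4\ip{\nabla u}{\nabla\zeta}+V_\eps u\zeta\big)+O(t^2).
\end{align*}
So the last integral vanishes. By averaging over $\G$, it vanishes for every test function with $\int u\zeta=0$. Hence $-4\Delta u+V_\eps u=\lambda_\eps u$ for a constant $\lambda_\eps$. The function $u$ is positive and lies in the form domain of the operator. It is therefore an eigenfunction that is not orthogonal to the positive ground state, so it is the ground state. In particular, $u_\eps^2=e^{-U_\eps}$ with $U_\eps$ convex, and $\|\nabla U_\eps\|^2-2\Delta U_\eps=V_\eps-\lambda_\eps$ is convex.

\emph{Step 5: the inequality for fixed $\eps$.} Let $\I_\eps$ and $\nu_\eps$ be the information and score law of $\mu_\eps$. Let $\mu\in\Fr$ have $m_2(\mu)<\infty$. For any coupling of $X\sim\mu$ with $X_\eps$, \eqref{eq:proj} gives
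\[
\tfrac12\,\E\ip{\nabla V_\eps(X_\eps)}{X-X_\eps}
=\eps\,\E\ip{X_\eps}{X-X_\eps}+\eps^{-1}\big(\E\ip Z{X-Y}-\E\|Z\|^2\big)\le\tfrac\eps4m_2(\mu).
\]
By Proposition~\ref{prop:key},
\begin{equation}\label{eq:stareps}
\tr\big(B^\top M(\nu_\eps,\mu)B\big)\ge2\tr(B^\top\I_\eps)-\tr\I_\eps-\tfrac\eps4m_2(\mu).
\end{equation}

\emph{Step 6: the limit.} Let $\iota=\inf_{\Fr}\tr\I$. By Lemma~\ref{lem:trunc}, the infimum is the same over compactly supported members $\mu$. Comparing with $\Lambda_\eps(\mu,\mu)$ for these, we get
\[
\limsup_{\eps\to0}\Lambda_\eps(\mu_\eps,\bar\mu_\eps)\le\iota .
\]
Hence $\limsup\tr\I_\eps\le\iota$ and $d_2(\mu_\eps,\bar\mu_\eps)\to0$. As $\F$ has bounded first moments, Lemma~\ref{lem:comp} applies. Along a sequence $\eps\to0$, we have $u_\eps\to u_*$ in $L^2$ and weakly in $H^1$. The law $\mu_*$ with density $u_*^2$ is also the weak limit of $\bar\mu_\eps$. By Lemma~\ref{lem:trunc}(iii), its centered translate is in $\Fr$. A translation changes neither information nor score laws, so we apply the same translation to every $\mu_\eps$ and assume that $\mu_*\in\Fr$.

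Now $\tr\I_*\ge\iota\ge\limsup\tr\I_\eps$. Together with weak convergence, this shows that $u_\eps\to u_*$ strongly in $H^1$ and that $\mu_*$ is a minimizer. Passing to a subsequence, $u_\eps$ and $\nabla u_\eps$ also converge almost everywhere. It follows that $\I_\eps\to\I_*$ and that $\nu_\eps\to\nu_*$ weakly, with bounded second moments. Lemma~\ref{lem:cont} and \eqref{eq:stareps} give \eqref{eq:star} when $m_2(\mu)<\infty$. Lemmas~\ref{lem:trunc} and~\ref{lem:cont} extend it to all $\mu\in\Fr$.

Being a limit of log-concave distributions, $\mu_*$ has a density $e^{-U}$ with $U$ convex. On the interior of $\{U<\infty\}$, the convex functions $U_\eps$ converge to $U$ almost everywhere, hence locally uniformly. Their gradients converge almost everywhere and are locally bounded. So $\|\nabla U_\eps\|^2-2\Delta U_\eps\to\|\nabla U\|^2-2\Delta U$ as distributions. The limit has a positive semidefinite distributional Hessian, and so it is a convex function.

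\emph{Step 7: uniqueness.} Let $\mu\in\Fr$ be any minimizer, with score $\ell$ and OT map $\nabla\psi$ to $\nu_*$. By \eqref{eq:star} with $B=\Id$,
\[
\int\|\ell-\nabla\psi\|^2d\mu=2\iota-2\tr M(\nu_*,\mu)\le0 .
\]
So $\mu$ has score law $\nu_*$, and $K(\nu_*,\mu)=\I(\mu)$. By Theorem~\ref{thm:lc}(i), $\mu$ is log-concave. By Theorem~\ref{thm:lc}(ii), $\mu=\mu_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that $\det\I$ has a minimizer. Let $b=\sup_\F\int\|x\|d\mu$. For a unit vector $e$, let $g(x)$ be $\ip ex$ truncated to $[-2b,2b]$. For $X\sim\mu\in\Fr$, Markov's inequality and integration by parts give
\[
\tfrac12\le\E\,\partial_eg(X)=\E[g(X)\ip e{\ell(X)}]\le2b\,(e^\top\I(\mu)e)^{1/2}.
\]
So $\I(\mu)\succeq(4b)^{-2}\Id$ on $\Fr$. Hence $\I$ is bounded along a minimizing sequence for $\det\I$. Lemmas~\ref{lem:comp} and~\ref{lem:trunc}(iii) give a minimizer. By the arithmetic--geometric mean inequality, every minimizer satisfies \eqref{eq:foc}.

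Now let $\mu_0$ be any member of $\Fr$ that satisfies \eqref{eq:foc}. The matrix $L=\I_0^{1/2}$ commutes with $\G$. Map the errors by $L$ and the references by $L^{-1}$. This takes convex classes to convex classes and score laws to score laws. It replaces $\psi$ by $\psi(L^{-1}\cdot)$, and it replaces each matrix $A\in\{\I,M,K\}$ by $L^{-1}AL^{-1}$. All assertions of the theorem are invariant under this change, so we may assume that $\I_0=\Id$.

Then \eqref{eq:foc} says that $\mu_0$ minimizes $\tr\I$. So $\mu_0=\mu_*$, and (ii) follows from Proposition~\ref{prop:trace}. Let $\mu\in\Fr$ and $M=M(\nu_0,\mu)$. By \eqref{eq:star},
\[
\tr(B^\top MB)\ge2\tr B-p\qquad\text{for all }B .
\]
Taking $B=s\,ee^\top$ with $s$ large shows that $e^\top Me>0$. Taking $B=M^{-1}$ gives $\tr M^{-1}\le p$, which is \eqref{eq:harm}. Therefore $\det M\ge1$, with equality only if $M=\Id$. Since $K(\nu_0,\mu)=M^2$, this is the last inequality in \eqref{eq:saddle}. The rest of \eqref{eq:saddle} follows from \eqref{eq:resid} and Theorem~\ref{thm:lc}(i). This proves (iii).

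It follows that $\det\I(\mu)\ge\det K(\nu_0,\mu)\ge1$ on $\Fr$. If $\det\I(\mu)=1$, then $M=\Id$ and $\I(\mu)=K(\nu_0,\mu)=\Id$. In that case $\mu$ minimizes $\tr\I$, so $\mu=\mu_0$. Thus any solution of \eqref{eq:foc} is the unique minimizer of $\det\I$, which proves (i).

If $\nu$ is minimax, then $K(\nu,\mu_0)=\I_0$. By \eqref{eq:resid}, the score of $\mu_0$ equals $A\nabla\psi$, where $\nabla\psi$ is the OT map to $\nu$ and $A=M(\nu,\mu_0)\Sigma_\nu^{-1}$ is invertible. So $\nu_0$ is the image of $\nu$ under $A$. If $\G$ is irreducible, $A$ is a positive multiple of $\Id$. This proves (iv).
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:test}--\ref{cor:bounded}}\label{pf:cor}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Both $K(\nu_0,\mu)$ and $\I_0$ are multiples of $\Id$, so \eqref{eq:saddle} gives $K(\nu_0,\mu)\succeq\I_0$. Part 1 follows from Proposition~\ref{prop:lin}. In part 2, the limiting power is the power function of a level $\alpha$ test of $\xi=0$ in the experiment $N(\xi,\I_0^{-1})$ \cite[Theorem 15.1]{vdV98}. By the Neyman--Pearson lemma, the $\chi^2$ test maximizes the average power over the sphere $\|\xi\|=c$. Its power on that sphere is the constant $\beta(\xi^\top\I_0\xi)$.
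\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scale}]
Apply Theorem~\ref{thm:main} to $\F=\{\tau\le1\}$, and let $\nu_\tau=\nu_0$. Since $\F$ has bounded first moments, $\tau(\mu)>0$ for regular $\mu$. Replacing $X$ by $aX$ divides both $\I$ and $K$ by $a^2$. Hence $c_\tau=(\det\I_0)^{1/p}$. If $\tau(\mu)<\infty$, apply \eqref{eq:saddle} to the law of $X/\tau(\mu)$. Otherwise there is nothing to prove.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounded}]
As before, assume that $\I_0=\Id$. If some minimax reference has compact support, then so does $\nu_0$, by Theorem~\ref{thm:main}(iv). So the score of $\mu_0$ is bounded in norm by a constant $b$. The functions $\log(e^{-U}+\delta)$ are then $b$-Lipschitz on $\R^p$, and hence $U$ is finite and $b$-Lipschitz. Since $\Delta U\ge0$, the convex function $\|\nabla U\|^2-2\Delta U$ is at most $b^2$ on $\R^p$. It is therefore a constant $c$. Then $u=e^{-U/2}\in L^2$ satisfies $4\Delta u=cu$. Its Fourier transform is supported on a null set, so $u=0$, a contradiction.
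\end{proof}

\subsection{Proof of Theorem~\ref{thm:conf}}\label{pf:conf}
Part 1 follows from the definition of $c_n$.

For part 2, take $\theta=0$. Let $\lambda>0$ be the smallest eigenvalue of $M=M(\nu_0,\mu)$. By the monotonicity shown in Appendix~\ref{pf:lin} and by Proposition~\ref{prop:lin}, uniformly over unit vectors $e$ and $r\ge R$,
\[
\|\W_n(re/\sqrt n)\|\ge-\ip e{\W_n(Re/\sqrt n)}\ge\lambda R-\|\W_n(0)\|-o_P(1).
\]
Also $c_n\to\chi^2_p(\alpha)$. So $\sqrt n\,\mathcal C_n\subset\mathbb B_R$ with limiting probability arbitrarily close to one when $R$ is large. On $\mathbb B_R$ we use Proposition~\ref{prop:lin} again. For each $\eta>0$, with probability tending to one, $\sqrt n\,\mathcal C_n$ lies between the two ellipsoids
\[
\big\{\xi:\ \|\Sigma_{\nu_0}^{-1/2}(\W_n(0)-M\xi)\|^2\le\chi^2_p(\alpha)\pm\eta\big\}.
\]
Their volumes are not random and tend to $\kappa(\det K(\nu_0,\mu))^{-1/2}$ as $\eta\to0$. By \eqref{eq:saddle}, this is at most $v_0$.

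For part 3, give $\theta$ the prior $\Pi=N(0,\Id)$. By Fatou's lemma,
\[
1-\alpha\le\liminf_n\int\PP_\theta(\theta\in\mathcal C'_n)\,d\Pi(\theta)
=\liminf_n\int\E_\theta\big[\Pi(\mathcal C'_n\mid X_1,\dots,X_n)\big]\,d\Pi(\theta).
\]
The model is differentiable in quadratic mean, and the sample mean provides uniformly consistent tests. So the Bernstein--von Mises theorem \cite[Theorem 10.1]{vdV98} applies at every $\theta$: the posterior is within $o_P(1)$ in total variation of a normal distribution with covariance $(n\I_0)^{-1}$. Among sets of volume at most $vn^{-p/2}$, this normal distribution gives the most mass to an ellipsoid. That mass is $\PP\big(\chi^2_p\le(v/v_0)^{2/p}\chi^2_p(\alpha)\big)$. By bounded convergence it must be at least $1-\alpha$, and so $v\ge v_0$. \qed

\section{Some Auxiliary Results}\label{app:aux}

In the first two lemmas, $\nu$ and $\nu_k$ are arbitrary distributions with finite second moments.

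\begin{lemma}[Continuity]\label{lem:cont}
Let $\mu_k,\mu$ be regular, with $\sqrt{f_k}\to\sqrt f$ in $H^1$. Let $\nu_k\to\nu$ weakly, with $m_2(\nu_k)\le b^2$. Then $M(\nu_k,\mu_k)\to M(\nu,\mu)$.
\end{lemma}

\begin{proof}
Let $g:\R^p\to\R^p$ be bounded and continuous. By \eqref{eq:stab} and uniform integrability, $\int\nabla\psi_k\,g^\top d\mu_k\to\int\nabla\psi\,g^\top d\mu$. Moreover,
\[
\|g-\ell_k\|_{L^2(\mu_k)}=\big\|g\sqrt{f_k}+2\nabla\sqrt{f_k}\big\|_{L^2}\to\|g-\ell\|_{L^2(\mu)} .
\]
By the Cauchy--Schwarz inequality, $\limsup\|M(\nu_k,\mu_k)-M(\nu,\mu)\|\le2b\|g-\ell\|_{L^2(\mu)}$. The right side can be made arbitrarily small.
\end{proof}

Inequalities like the next one are standard in transport proofs of Sobolev inequalities; see \cite{CNV04}.

\begin{lemma}\label{lem:M}
Let $X\sim\mu$ be regular. Then $M(\nu,\mu)$ is symmetric, and $M(\nu,\mu)\succeq\E\nabla^2\psi(X)\succeq0$, where $\nabla^2\psi$ is the Alexandrov Hessian.
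\end{lemma}

\begin{proof}
We have $M=-\int\nabla\psi\,(\nabla f)^\top$, and the integral converges absolutely. If $\nu$ has compact support, $\psi$ can be chosen Lipschitz on $\R^p$. Symmetry then follows by approximating $f$ in $W^{1,1}$ by test functions. Lemma~\ref{lem:cont} extends it to all $\nu$.

Fix a unit vector $e$. Both $f$ and $\nabla f$ vanish almost everywhere outside the interior $\Omega$ of $\{\psi<\infty\}$. On almost every line parallel to $e$ that meets $\Omega$, $f$ is in $W^{1,1}(\R)$ and $a=\partial_e\psi$ is nondecreasing. Extend $a$ by $-\infty$ and $+\infty$ on the two sides of $\Omega$, and let $a_N$ be its truncation to $[-N,N]$. On such a line,
\[
-\int a_Nf'=\int f\,da_N\ge\int_{\{|a|<N\}}f\,a' ,
\]
and $a'=e^\top\nabla^2\psi\,e$ almost everywhere. Integrate over the lines and let $N\to\infty$, using dominated convergence on the left and monotone convergence on the right.
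\end{proof}

For an integrable $\G$-symmetric $\mu$ and large $R$, let $z=\int\chi_R^2\,d\mu>0$, and let $Y$ have law $\chi_R^2\mu/z$. Denote by $\mu^{[R]}$ the law of $z(Y-\E Y)$. It has compact support.

\begin{lemma}[Truncation]\label{lem:trunc}
Let $\F$ be a convex class.
\begin{enumerate}
\item[(i)] If $\mu\in\F$, then $\mu^{[R]}\in\F$.
\item[(ii)] If $\mu\in\Fr$, then $\mu^{[R]}$ is regular, and the square root of its density converges to $\sqrt f$ in $H^1$ as $R\to\infty$.
\item[(iii)] If $\mu_k\in\F$ and $\mu_k\to\mu$ weakly, then $\mu$ is integrable and its centered translate is in $\F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $z=1$, then $\mu^{[R]}=\mu$. Otherwise let $Y_k'$ have law $(1-\chi_R^2)\mu/(1-z)$, and let $\eta_k$ be Bernoulli with mean $z$, all independent of each other and of $Y$. The vectors $X_k=\eta_kY+(1-\eta_k)Y_k'$ have law $\mu$ and are jointly symmetric. By induction, their averages have laws in $\F$. These averages converge in $L^1$ to $zY+(1-z)\E Y_1'$. This equals $z(Y-\E Y)$ because $\mu$ has mean zero. Since $\F$ is closed, $\mu^{[R]}\in\F$.

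(ii) We have $\chi_R\sqrt f\to\sqrt f$ in $H^1$, $z\to1$ and $\E Y\to0$. Translations and dilations act continuously on $H^1$.

(iii) Integrability follows from Fatou's lemma. For fixed large $R$, $\mu_k^{[R]}\to\mu^{[R]}$ weakly, with uniformly bounded supports. So $\mu^{[R]}\in\F$ by (i). As $R\to\infty$, $\mu^{[R]}$ converges in $d_1$ to the centered translate of $\mu$.
\end{proof}

\begin{lemma}[Compactness]\label{lem:comp}
Let $\mu_k$ be a tight sequence of regular distributions with $\sup_k\tr\I(\mu_k)<\infty$. Along a subsequence, $\sqrt{f_k}\to\sqrt f$ in $L^2$ and weakly in $H^1$, where $f$ is the density of a regular $\mu$, and $\I(\mu)\preceq\lim_k\I(\mu_k)$.
\end{lemma}

\begin{proof}
The sequence $\sqrt{f_k}$ is bounded in $H^1$. Rellich's theorem gives a subsequence that converges weakly in $H^1$ and in $L^2$ on compact sets. Tightness extends the latter convergence to $L^2(\R^p)$. Pass to a further subsequence along which $\I(\mu_k)$ converges, and use the weak lower semicontinuity of $\|\partial_e\sqrt f\|_{L^2}$ for each $e$.
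\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AGS08} Ambrosio, L., Gigli, N. and Savar\'e, G. (2008). \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser.

\bibitem{Beran74} Beran, R. (1974). Asymptotically efficient adaptive rank estimates in location models. \emph{Ann. Statist.} 2, 63--74.

\bibitem{BL76} Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 366--389.

\bibitem{CS58} Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Ann. Math. Statist.} 29, 972--994.

\bibitem{CGHH17} Chernozhukov, V., Galichon, A., Hallin, M. and Henry, M. (2017). Monge--Kantorovich depth, quantiles, ranks and signs. \emph{Ann. Statist.} 45, 223--256.

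\bibitem{Collins83} Collins, J. R. (1983). On the minimax property for R-estimators of location. \emph{Ann. Statist.} 11, 1190--1195.

\bibitem{CK15} Cordero-Erausquin, D. and Klartag, B. (2015). Moment measures. \emph{J. Funct. Anal.} 268, 3834--3866.

\bibitem{CNV04} Cordero-Erausquin, D., Nazaret, B. and Villani, C. (2004). A mass-transportation approach to sharp Sobolev and Gagliardo--Nirenberg inequalities. \emph{Adv. Math.} 182, 307--332.

\bibitem{DBS21} Deb, N., Bhattacharya, B. B. and Sen, B. (2021). Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986.

\bibitem{DS23} Deb, N. and Sen, B. (2023). Multivariate rank-based distribution-free nonparametric testing using measure transportation. \emph{J. Amer. Statist. Assoc.} 118, 192--207.

\bibitem{DJLX26} Ding, Y., Jiang, Y., Li, R. and Xue, L. (2026). Optimal transport rank regression for robust multivariate-response regression. arXiv:2611.26467.

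\bibitem{EG92} Evans, L. C. and Gariepy, R. F. (1992). \emph{Measure Theory and Fine Properties of Functions}. CRC Press.

\bibitem{GW68} Gastwirth, J. L. and Wolff, S. S. (1968). An elementary method for obtaining lower bounds on the asymptotic power of rank tests. \emph{Ann. Math. Statist.} 39, 2128--2130.

\bibitem{GST09} Gianazza, U., Savar\'e, G. and Toscani, G. (2009). The Wasserstein gradient flow of the Fisher information and the quantum drift-diffusion equation. \emph{Arch. Ration. Mech. Anal.} 194, 133--220.

\bibitem{GT01} Gilbarg, D. and Trudinger, N. S. (2001). \emph{Elliptic Partial Differential Equations of Second Order}. Springer.

\bibitem{GJ20} Gozlan, N. and Juillet, N. (2020). On a mixture of Brenier and Strassen theorems. \emph{Proc. Lond. Math. Soc.} 120, 434--463.

\bibitem{HBCM21} Hallin, M., del Barrio, E., Cuesta-Albertos, J. and Matr\'an, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. \emph{Ann. Statist.} 49, 1139--1165.

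\bibitem{HM21} Hallin, M. and Mordant, G. (2021). On the finite-sample performance of measure transportation-based multivariate rank tests. arXiv:2111.04705.

\bibitem{HWZ26} Hallin, M., Werker, B. J. M. and Zhou, B. (2026). Maximal ancillarity, semiparametric efficiency, and the elimination of nuisances. arXiv:2603.07273.

\bibitem{HL56} Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. \emph{Ann. Math. Statist.} 27, 324--335.

\bibitem{HS23} Huang, Z. and Sen, B. (2023). Multivariate symmetry: distribution-free testing via optimal transport. arXiv:2305.01839v1.

\bibitem{HS25} Huang, Z. and Sen, B. (2025). Multivariate distribution-free nonparametric testing: generalizing Wilcoxon's tests via optimal transport. arXiv:2503.12236.

\bibitem{Huber64} Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.

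\bibitem{Jaeckel71} Jaeckel, L. A. (1971). Robust estimates of location: symmetry and asymmetric contamination. \emph{Ann. Math. Statist.} 42, 1020--1034.

\bibitem{Jaeckel72} Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. \emph{Ann. Math. Statist.} 43, 1449--1458.

\bibitem{McCann95} McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Math. J.} 80, 309--323.

\bibitem{SY82} Sacks, J. and Ylvisaker, D. (1982). L- and R-estimation and the minimax property. \emph{Ann. Statist.} 10, 643--645.

\bibitem{Stone75} Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.} 3, 267--284.

\bibitem{vdV98} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}
\end{document}
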